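# Nonstochastic bandits: A short proof for countable decision sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poland showed in 2008 that in the nonstochastic bandit problem with countably many arms and an adaptive adversary, the regret relative to an arm of prior weight $w$ can be kept to $O\big(T^{\frac12+\varepsilon}\log\frac2w+w^{-\frac1{2\varepsilon}}\big)$, with high probability and at any time $T$. We give a self-contained proof that consists of one inequality for a Bernoulli variable and one induction. The learner adds a little probability to the arm it has just played and then mixes with the prior. It does not estimate costs, restrict itself to finitely many arms, or restart. The induction bounds an exponential moment of the actual regret, so it yields the expected and the high probability bound together. The same argument covers slowly growing costs, and thereby reactive environments.

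*Keywords:* Multi-armed bandit; Countable decision set; Adaptive adversary; High probability bounds; Linear reinforcement

## 1. Introduction

A nonstochastic bandit problem is a repeated game in which an adversary attaches a cost to each of several arms, and a learner picks one arm without seeing these costs. The learner pays for this arm and learns nothing about the others. Its *regret* relative to an arm is the amount by which its own total cost exceeds the total cost of that arm.

For $n$ arms and $T$ rounds, Auer, Cesa-Bianchi, Freund and Schapire [1] showed that the achievable regret is of order $\sqrt{nT}$, up to logarithmic factors. For infinitely many arms, a sublinear bound must therefore depend on the reference arm. Poland [11] expressed this dependence through prior weights and came arbitrarily close to the exponent $\frac12$.

### 1.1. Results of this work

We give a new proof of the main theorem of [11], in the following explicit form.

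**Theorem 1.** *Let the arms $i=1,2,\dots$ have weights $w^i>0$ with $\sum_i w^i\le1$, and let $\varepsilon>0$. There is an algorithm with the following guarantee against every adaptive adversary with costs in $[0,1]$. For every arm $i$, time $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the regret relative to $i$ is at most*

$$4(T+1)^{\frac12+\varepsilon}\log\frac{2}{\delta w^i}+(w^i)^{-\frac1{2\varepsilon}}.$$

*The expected regret obeys the same bound with $\delta=1$.*

The algorithm knows neither $T$ nor $\delta$. (The factor printed as $\log w^i$ in [11, Theorem 1] stands for $-\log w^i$ plus a constant, see [11, Theorem 11].) The same proof gives Poland's second theorem.

**Theorem 2.** *If the costs in round $t$ lie in $[0,t^{\varepsilon/2}]$, then Theorem 1 holds with $(w^i)^{-(\frac1\varepsilon+\frac12)}$ as the last term.*

Corollary 6 recovers the confidence level $1-T^{-2}$ and the almost sure asymptotic optimality of [11, Theorem 14], with no additional logarithmic factor. Section 3 deduces the bounds for reactive environments.

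### 1.2. Motivation

The usual bandit analysis first bounds the regret for estimated costs and then compares the estimates with the true costs. It involves a second order term that grows with the number of arms, which is why an infinite set of arms gets truncated. We avoid all of this by following a single number, the probability $p$ of the reference arm.

Informally, the idea is as follows. Convert costs to gains. Add $\eta$ times the observed gain to the probability of the arm played, and renormalize. On average, the addition multiplies $p$ by $1+\eta\cdot(\text{reference gain})$, while the normalization divides it by $1+\eta\cdot(\text{learner's gain})$. So $p$ should grow like $\exp(\eta\cdot\text{regret})$, and $p\le1$ should limit the regret.

The obstacle is that a small $p$ is rarely reinforced. Lemma 4 shows that an extra mass of order $\eta^2$ compensates for this, *however small $p$ is*. Mixing with the prior, which we do anyway in order to decrease $\eta$, gives arm $i$ a mass of order $w^i/t$ in round $t$. For $\eta\approx t^{-\frac12-\varepsilon}$, this suffices from time $(w^i)^{-\frac1{2\varepsilon}}$ on, which explains the last term in Theorem 1.

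### 1.3. Related work

The proof in [11] is based on following the perturbed leader. It uses two auxiliary algorithms, Monte Carlo estimates of the sampling probabilities, introduction times for the arms, and Azuma's inequality. As reported in [11, Section 1.5], a referee pointed out another route: restart Exp3 at doubling times on growing finite sets of arms. Anytime algorithms for infinitely many arms were also studied by Kleinberg [5], and Meng, Sarkar and Dahleh [8] use growing phases for countably many experts advising on finitely many actions.

The simplest earlier route to the high probability statement that we know combines the referee's suggestion with Neu's analysis [9] of Exp3-IX [6]. It requires:

1. the exponential weights inequality for estimated costs, carried out with the prior, since the bound for uniform weights leaves a factor $\sqrt{\log T}$;
2. an identity relating the learner's estimated and actual costs;
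3. a concentration lemma, applied to the reference arm and again to the sum over all arms;
4. truncation, restarts, and a combination of the bounds for the phases.

Our Lemma 4 is about as long as the one-round computation inside the concentration lemma. One induction replaces everything else.

The ingredients of our algorithm are known. The reinforcement step is a linear reward-inaction rule [12]. Penalized versions of this rule were analysed for stochastic arms by Lamberton and Pagès [7] and by Gadat, Panloup and Saadane [3]. The mixing step is a form of fixed share [4]. We take it, along with its treatment by concavity, from the Soft-Bayes algorithm of Orseau, Lattimore and Legg [10, Section 6], and our learner can be viewed as a bandit version of theirs.

The analysis also has relatives. The extra mass of order $\eta^2$ plays the role of the confidence bonus of Exp3.P [1]. Zimmert and Marinov [13] use a similar correction for linear updates and also give an algorithm without importance weighting, with pseudo-regret bounds for finitely many arms. Supermartingales with an urn weight in the denominator occur in Beggs's study of reinforcement learning [2]. What we add is the observation that the mixing step already supplies the bonus, and the resulting direct induction on the actual regret.

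### 1.4. Adaptive and oblivious adversaries

An oblivious adversary fixes all costs in advance, whereas an adaptive one may respond to earlier play. Our proof treats one round at a time, conditionally on the past and on the current costs, so it applies directly to adaptive and randomized adversaries. Moreover, Corollary 6(ii) holds for all arms and times at once. The reference arm may thus be chosen after the game.

### 1.5. Discussion

Theorems 1 and 2 assert that a suitable algorithm exists, and we prove them with a different algorithm from the one in [11]. We make no claim about following the perturbed leader, and we do not reproduce the intermediate results of [11], such as the dependence on $\delta$ in its Lemma 13. The computational requirements also differ: our learner samples from the prior, whereas Poland's lists the arms whose weight exceeds a threshold.

## 2. Bandits with countably many arms

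### 2.1. Notation

As in [11], we write arms as superscripts and times as subscripts. Logarithms are natural. We may assume $\sum_iw^i=1$, because giving any missing weight to the first arm only improves the bounds.

Fix $0\le\beta<\varepsilon$ and put

$$\gamma=\frac{1+\beta}{2(\varepsilon-\beta)},\qquad \eta_t=\tfrac14\,t^{-\frac12-\varepsilon},\qquad \rho_t=\frac{\eta_{t+1}}{\eta_t}\in(0,1).$$

For Theorem 1 alone, the reader may take $\beta=0$ here and $m=1$ below.

### 2.2. The game

In round $t=1,2,\dots$, the adversary chooses costs $c_t^i\in[0,t^\beta]$ for all arms, knowing the past. The learner then draws an arm $I_t$ using fresh randomness and sees only $c_t^{I_t}$. Let $\mathcal F_t$ be the sigma algebra generated by $c_1,I_1,\dots,c_{t-1},I_{t-1},c_t$.

The *gain* of arm $i$ is $g_t^i=t^\beta-c_t^i\in[0,t^\beta]$, and $g_t=g_t^{I_t}$ denotes the learner's gain. The regret relative to arm $i$ is

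$$\Delta^i_{1:T}=\sum_{t=1}^T\big(c_t^{I_t}-c_t^i\big)=\sum_{t=1}^T\big(g_t^i-g_t\big).$$

### 2.3. The algorithm *RaM*

We call the learner *reinforce and mix* (*RaM*).

> **Algorithm *RaM***
>
> Start with $p_1^j=w^j$ for all $j$.
>
> For $t=1,2,\dots$, play $I_t\sim p_t$, observe $g_t$, and set for all $j$
>
> $$p_{t+1}^j=\rho_t\,\frac{p_t^j+\eta_tg_t\mathbb 1_{I_t=j}}{1+\eta_tg_t}+(1-\rho_t)\,w^j.\tag{1}$$

By (1), $p_{t+1}$ is a convex combination of $p_t$, the point mass at $I_t$, and the prior, and the prior has a positive coefficient. This shows the following.

**Proposition 3.** *Each $p_t$ is a strictly positive probability distribution, and a mixture of the prior and at most $t-1$ point masses. Round $t$ can thus be carried out with $O(t)$ arithmetic operations and at most one draw from the prior.*

### 2.4. Analysis

We begin with the inequality announced in Section 1.2.

**Lemma 4.** *Let $X\in\{0,1\}$ have mean $p>0$. If $0\le a\le\frac12$, $m\ge1$ and $b=2ma^2$, then*

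$$\mathbf E\left[\Big(\frac{p\,e^{a}}{p+aX+b}\Big)^{m}\right]\le1.$$

**Proof.** Put $u=p+b$. Using first $(1+a/u)^m\ge1+ma/u$ and then $1-x\le e^{-x}$, we get

$$
\begin{aligned}
\mathbf E\left[\Big(\frac{p}{u+aX}\Big)^{m}\right]
&=\Big(1-\frac bu\Big)^m\Big(1-p+\frac{p}{(1+a/u)^{m}}\Big)\\
&\le\Big(1-\frac bu\Big)^m\Big(1-\frac{mpa}{u+ma}\Big)
\le\exp\Big(-m\,\frac{b+pa}{u+ma}\Big).
\end{aligned}
$$

The last fraction is at least $a$, since $a(u+ma)=pa+ab+ma^2\le pa+b$. □

**Theorem 5.** *For every arm $i$, time $T$, real $m\ge1$ and $\delta\in(0,1]$, the regret of RaM satisfies*

$$\Delta^i_{1:T}\le4(T+1)^{\frac12+\varepsilon}\Big(\log\frac2{w^i}+\frac1m\log\frac1\delta\Big)+\Big(\frac m{w^i}\Big)^{\gamma}\tag{2}$$

*with probability at least $1-\delta$. Moreover, $\mathbf E\Delta^i_{1:T}$ is at most the right-hand side with $m=\delta=1$.*

**Proof.** Write $w=w^i$ and $\tau=(m/w)^{\frac1{2(\varepsilon-\beta)}}$. We disregard the gains of arm $i$ before time $\tau$: let $h_t=g_t^i\,\mathbb 1_{t\ge\tau}$, and define

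$$S_t=\sum_{s<t}(h_s-g_s),\qquad Z_t=\Big(\frac{w\,e^{\eta_tS_t}}{2p_t^i}\Big)^m.$$

The disregarded gains sum to at most $\tau^{1+\beta}=(m/w)^\gamma$. Since $p_{T+1}^i\le1$, it follows that

$$\Delta^i_{1:T}\le S_{T+1}+\Big(\frac mw\Big)^\gamma\le\frac1{\eta_{T+1}}\Big(\log\frac2w+\frac1m\log Z_{T+1}\Big)+\Big(\frac mw\Big)^\gamma.$$

It therefore suffices to show that $\mathbf EZ_t\le1$ for all $t$. Indeed, Markov's inequality then gives $Z_{T+1}\le1/\delta$ with probability at least $1-\delta$, and Jensen's inequality gives $\mathbf E\log Z_{T+1}\le0$.

We use induction, starting from $Z_1=2^{-m}$. In round $t$, abbreviate

$$p=p_t^i,\qquad X=\mathbb 1_{I_t=i},\qquad \rho=\rho_t,\qquad a=\eta_th_t\le\tfrac14,\qquad b=2ma^2.$$

If $t<\tau$, then $b=0$. Otherwise $b\le\frac m8\,t^{-1-2(\varepsilon-\beta)}\le\frac w{8t}$. As $\frac1\rho\ge\sqrt{1+\frac1t}\ge1+\frac1{4t}$, in both cases

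$$(1-\rho)\,\frac w2\ge\rho\,b.$$

Apply this to one half of the last term in (1). Together with $\eta_tg_tX\ge aX$ and $1\le 1+\eta_tg_t\le e^{\eta_tg_t}$, it yields

$$p_{t+1}^i\ \ge\ \rho\,\frac{p+aX+b}{e^{\eta_tg_t}}+(1-\rho)\,\frac w2\ \ge\ \Big(\frac{p+aX+b}{e^{\eta_tg_t}}\Big)^{\rho}\Big(\frac w2\Big)^{1-\rho},$$

where the second step is the weighted inequality of arithmetic and geometric means. Insert this bound and the identity $\eta_{t+1}S_{t+1}=\rho\,(\eta_tS_t+a-\eta_tg_t)$ into the definition of $Z_{t+1}$. The learner's gain cancels, and we are left with

$$Z_{t+1}\le\left[Z_t\Big(\frac{p\,e^a}{p+aX+b}\Big)^m\right]^{\rho}.$$

Given $\mathcal F_t$, the quantities $Z_t,p,a,b$ are fixed and $X$ has mean $p$. By concavity of $x\mapsto x^\rho$ and Lemma 4, we conclude that $\mathbf EZ_{t+1}\le(\mathbf EZ_t)^\rho\le1$. □

**Proof of Theorems 1 and 2.** Take $m=1$ in Theorem 5. For $\beta=0$ we have $\gamma=\frac1{2\varepsilon}$, and for $\beta=\frac\varepsilon2$ we have $\gamma=\frac1\varepsilon+\frac12$. □

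The parameter $m$ appears only in the analysis. By letting it grow with $T$, we can make the failure probability polynomially small while changing the bound only by a constant factor.

**Corollary 6.** *Let $\delta\in(0,1]$. The regret of RaM has the following properties.*

(i) *For every $i$, $T$ and $r\ge0$, with probability at least $1-\delta T^{-r}$,*

$$\Delta^i_{1:T}\le4(T+1)^{\frac12+\varepsilon}\Big((1+2r\gamma)\log\frac2{w^i}+\log\frac1\delta\Big)+\sqrt T+(w^i)^{-\gamma}.$$

(ii) *With probability at least $1-\delta$, this inequality holds for all $i$ and $T$ simultaneously, with $2+4\gamma$ in place of $1+2r\gamma$.*

(iii) *If $\varepsilon<\frac12$, then almost surely $\limsup_{T\to\infty}\Delta^i_{1:T}/T\le0$ for all $i$.*

**Proof.** For (i), apply (2) with failure probability $\delta T^{-r}$ and $m=\max\{1,\,w^iT^{\frac1{2\gamma}}\}$. Then $(m/w^i)^\gamma\le(w^i)^{-\gamma}+\sqrt T$. Also $T\le(m/w^i)^{2\gamma}\le(2/w^i)^{2\gamma m}$, so that $\frac1m\log T\le2\gamma\log\frac2{w^i}$.

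For (ii), use (i) with $r=2$ and with $\delta w^i/2$ in place of $\delta$. The failure probabilities sum to $\sum_{i,T}\delta w^i/(2T^2)<\delta$. Finally, (iii) follows from (ii) because $\delta$ is arbitrary. □

## 3. Reactive environments

In a reactive environment, an expert may need many consecutive steps before its actions pay off. Poland [11, Section 3] reduces this setting to a bandit with growing costs. We recall his reduction in order to confirm that it works with *RaM*.

The environment and the experts are deterministic, and each step has a cost in $[0,1]$. Divide time into periods, where period $s$ has length $\lfloor s^\beta\rfloor$. In each period, *RaM* selects one expert and follows it throughout. Let $\tilde c_s^i\in[0,s^\beta]$ be the cost that expert $i$ would incur in period $s$, starting from the state actually reached.

The *long-term regret* relative to $i$ is $\sum_s(\tilde c_s^{I_s}-\tilde c_s^i)$, where only steps up to the horizon $T$ are counted. The *hypothetical regret after $t_0$ steps* is defined in the same way, except that the reference expert is not charged for the first $t_0$ steps of any period. This is how the two notions are used in the proofs of [11, Theorems 16 and 17].

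**Theorem 7.** *For every expert $i$ and horizon $T$, each of the following bounds holds in expectation and with probability at least $1-T^{-2}$. The implied constants depend only on $\varepsilon$.*

(i) *For $\beta=\frac\varepsilon2$, the long-term regret is $O\big(T^{\frac12+\varepsilon}\log\frac2{w^i}+(w^i)^{-(\frac1\varepsilon+\frac12)}\big)$.*

(ii) *For $\beta=\frac14$ and $\varepsilon=\frac12$, the hypothetical regret after $t_0$ steps is $O\big(T^{\frac45}(\log\frac2{w^i}+t_0)+(w^i)^{-\frac52}\big)$.*

**Proof.** Let $N$ be the number of periods begun by time $T$, so that $N\le T\le N^{1+\beta}$. Set all costs after time $T$ to zero, which does not affect play up to $T$. Each vector $\tilde c_s$ is determined before $I_s$ is drawn. Hence Theorem 5, and Corollary 6(i) with $\delta=1$ and $r=2+2\beta$, bound the long-term regret by

$$O\Big(N^{\frac12+\varepsilon}\log\frac2{w^i}+(w^i)^{-\gamma}\Big).$$

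This proves (i). In (ii), we have $\gamma=\frac52$ and $T\ge\sum_{s<N}\lfloor s^{1/4}\rfloor\ge\frac25(N-1)^{5/4}$, so $N=O(T^{4/5})$. The hypothetical regret exceeds the long-term regret by at most $t_0N$. □

This contains [11, Theorem 3]. The exponent $\frac52$ in place of $12.5$ is due only to the choice of $\varepsilon$.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, R.E. Schapire, The nonstochastic multiarmed bandit problem, SIAM Journal on Computing 32 (1) (2002) 48–77.

[2] A.W. Beggs, On the convergence of reinforcement learning, Journal of Economic Theory 122 (1) (2005) 1–36.

[3] S. Gadat, F. Panloup, S. Saadane, Regret bounds for Narendra–Shapiro bandit algorithms, arXiv:1502.04874, 2015.

[4] M. Herbster, M.K. Warmuth, Tracking the best expert, Machine Learning 32 (2) (1998) 151–178.

[5] R. Kleinberg, Anytime algorithms for multi-armed bandit problems, in: Proc. 17th ACM-SIAM Symposium on Discrete Algorithms (SODA), 2006, pp. 928–936.

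[6] T. Kocák, G. Neu, M. Valko, R. Munos, Efficient learning by implicit exploration in bandit problems with side observations, in: Advances in Neural Information Processing Systems 27, 2014.

[7] D. Lamberton, G. Pagès, A penalized bandit algorithm, arXiv:math/0510384, 2005.

[8] X.F. Meng, T. Sarkar, M.A. Dahleh, Nonstochastic bandits with infinitely many experts, arXiv:2102.05164, 2021.

[9] G. Neu, Explore no more: Improved high-probability regret bounds for non-stochastic bandits, in: Advances in Neural Information Processing Systems 28, 2015, pp. 3168–3176.

[10] L. Orseau, T. Lattimore, S. Legg, Soft-Bayes: Prod for mixtures of experts with log-loss, in: International Conference on Algorithmic Learning Theory (ALT), 2017. arXiv:1901.02230.

[11] J. Poland, Nonstochastic bandits: Countable decision set, unbounded costs and reactive environments, Theoretical Computer Science 397 (2008) 77–93.

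[12] I.J. Shapiro, K.S. Narendra, Use of stochastic automata for parameter self-optimization with multimodal performance criteria, IEEE Transactions on Systems Science and Cybernetics 5 (1969) 352–360.

[13] J. Zimmert, T.V. Marinov, Incentive-compatible bandits: Importance weighting no more, arXiv:2405.06480, 2024.
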